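# The Optimal Cooling Rate of Variational MAP Annealing on Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Variational MAP annealing fits a Gaussian to a posterior while shrinking its variance to zero. Hua and Wu, who proposed it, asked for the optimal annealing scheme and its convergence rate. We answer this question up to logarithmic factors for coordinatewise downhill updates and nonincreasing schedules. We consider pairwise Markov networks with $n$ scalar nodes, bounded degree, and Lipschitz gradients, whose optimal variational means form a continuous path with Hessian spectrum in $[1,\kappa]$. The answer is a single number $\Lambda$, computed from $\kappa$ and the volume growth of the graph. A geometric schedule reaches accuracy $\varepsilon\le 1/n$ at every node in $O(\Lambda\log^{7/2}n\,\log(1/\varepsilon))$ sweeps. Conversely, once $\Lambda$ and the permitted Lipschitz constant are large enough, every such graph carries a posterior that requires $\Omega(\Lambda\log(1/\varepsilon))$ sweeps. The worst-case cost has a sharp transition at a critical condition number, which is $17+12\sqrt2$ for degree three. Below it, the number of sweeps is independent of $n$. Above it, that number grows as an explicit power of $n$, already on trees.

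**Index Terms**—Deterministic annealing, cooling schedule, maximum a posteriori estimation, Markov network, lower bound, phase transition.

## 1 Introduction

Hua and Wu [1] proposed to compute the maximum a posteriori (MAP) estimate of a Markov network by minimizing the Kullback-Leibler (KL) divergence between a Gaussian $\mathcal N(\mu,\sigma^2I)$ and the posterior. They proved that the optimal mean tends to the MAP estimate as $\sigma\to0$. This suggests lowering the temperature $\sigma^2$ gradually and following the optimal mean by local updates. They used a hyperbolic schedule, and they left open which schedule is optimal and what rate it attains [1, Section 8, Question 2].

The question matters for the cost of the method. One sweep over a sparse network takes linear time, so the whole procedure is linear only if the number of sweeps does not grow with the network. We study the favorable case, in which the optimal mean moves continuously and remains a well-conditioned minimum. Sufficiently slow annealing then succeeds, and we ask how slow it has to be.

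In this paper, we show that the graph determines the answer. Let $\kappa$ bound the condition number along the path, and let $N_r(v)$ be the number of nodes at distance exactly $r$ from $v$. Define

$$
\Lambda=\max_{v,\ r\ge0}\ q^{r}\sqrt{N_r(v)},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1}
$$

Under the assumptions of Section 3, the worst-case number of sweeps per digit of accuracy is $\Lambda$, up to powers of $\log n$. On chains and grids, $\Lambda$ is bounded. On a binary tree with $\kappa=100$, it is of order $n^{0.21\ldots}$. The lower bound covers every nonincreasing schedule, even one designed with full knowledge of the posterior, and all sweeps in which each node moves downhill without jumping a barrier. On the same example, one oversized cooling step at low temperature, followed by $O(\log n)$ sweeps, causes an error that no further cooling repairs.

Section 2 reviews related work, and Section 3 defines the model. Sections 4 and 5 state the upper and lower bounds. Section 6 applies them to typical networks, and Section 7 concludes. The two theorems are proved in the appendices.

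## 2 Related Work

The relevant work falls into three groups: annealing schedules, decay of sensitivity on graphs, and size-independent guarantees for sparse models.

Cooling schedules for simulated annealing are classical [2], [3]. The scheme of [1] is instead a Gaussian continuation method, related to graduated nonconvexity [4]. Mobahi and Fisher [5] bound the objective value at the end of the continuation path. Hazan, Levy, and Shalev-Shwartz [6] give the closest convergence result. They halve the smoothing radius at each stage, assuming that the minimizer moves by at most half that radius and has a strongly convex neighborhood. Iwakiri et al. [7] analyze a single-loop method that finds stationary points. Yi et al. [8] prove convergence of an annealed method that smooths the density rather than its logarithm. We make no assumption on the speed of the minimizer. We derive it from the graph and prove a matching lower bound. We know of no earlier graph-dependent bound for this annealing scheme.

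The number $q$ in (1) is the decay rate for inverses of sparse positive definite matrices found by Demko, Moss, and Smith [9]. Decay of sensitivity in network optimization is developed in [11], [12]. Our upper bound uses exponential weights in the manner of Combes and Thomas [10]. The additional task is to control the entire nonlinear iteration without losing the rate $q$.

For the Langevin algorithm, Chen et al. [13] show that the bias per coordinate is nearly independent of dimension on graphs of polynomial growth. Lacker and Zhou [14] allow exponential growth below a rate that depends on the condition number, and they leave the sharpness of that rate open. These results concern a different algorithm, but they also balance conditioning against growth. Our threshold has the form of the Kesten-Stigum condition [15]. Monotone comparison, which we use in the lower bound, is a standard tool for attractive models; see, e.g., [16].

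## 3 Regular Posteriors and Local Annealing

Let $G$ be a connected graph with $n\ge2$ nodes, maximum degree at most $\Delta$, and graph distance $d$. The posterior is $p\propto e^{-f}$ on $\mathbb R^n$, where $f$ is a sum of node terms $f_i(x_i)$ and edge terms $f_{ij}(x_i,x_j)$. Throughout, $\xi$ is a standard Gaussian of the appropriate dimension. Up to a term independent of $x$, the divergence $KL(\mathcal N(x,\sigma^2I)\,\|\,p)$ equals

$$
F_\sigma(x)=E\,f(x+\sigma\xi).
$$

Fix $\kappa>1$ and $K\ge\kappa$. We call the posterior *regular* if it has the following properties.

- **(R1)** $f$ is $C^1$, has a unique global minimizer $x^*$, and satisfies $|\partial_if(x)-\partial_if(x')|\le K\|x-x'\|_\infty$ for all $i,x,x'$.
- **(R2)** For $0<\sigma\le1$, $F_\sigma$ has a unique global minimizer $\mu_\sigma$. It is continuous in $\sigma$, and $I\preceq\nabla^2F_\sigma(\mu_\sigma)\preceq\kappa I$.
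- **(R3)** $F_1$ is strictly convex.

The initial width $1$ and the lower curvature bound $1$ are normalizations. By (R3), the starting point $\mu_1$ solves a convex problem, as envisaged in [1], and we do not charge for computing it. For $\sigma<1$, $F_\sigma$ may have many local minima.

Fix $\eta\in(0,1/K]$. A *local move* of node $i$ from the state $x$ changes $x_i$ with the other coordinates frozen. If $\partial_iF_\sigma(x)=0$, the node stays. Otherwise it moves downhill by at least $\eta|\partial_iF_\sigma(x)|$, and $\partial_iF_\sigma$ never takes the opposite sign along the way. A gradient step of size between $\eta$ and $1/K$ is a local move. So is the mean field update that descends to the nearest minimum in the coordinate $x_i$.

A *step* applies local moves simultaneously to a set of nodes. A *sweep* is a sequence of steps at one value of $\sigma$ in which every node is updated exactly once. A *local annealing* starts from $x^0=\mu_1$ and obtains $x^{t+1}$ from $x^t$ by a sweep at $\sigma_t$, where

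$$
1=\sigma_{-1}\ge\sigma_0\ge\sigma_1\ge\cdots>0 .
$$

All choices may depend on $f$ and on the past. Repeated values of $\sigma_t$ represent an inner loop.

Two updates are discussed in [1]. By Gaussian integration by parts, [1, (23)] is a gradient step on $F_\sigma$ of size $\sigma^2/E_Q\log P$, in the notation used there. It points uphill when $E_Q\log P<0$, so we use positive step sizes instead. The moment projection [1, (21)] is in general not a local move, and our theorems do not concern it. When the edge potentials are constant, it returns the posterior mean at every temperature, so no schedule takes it to the mode unless mean and mode coincide.

We write

$$
a=\frac{\kappa+1}2,\quad b=\frac{\kappa-1}4,\qquad\text{so that}\quad a-2b=1,\quad a+2b=\kappa,\quad a=b\,(q+q^{-1}).
$$

The letters $c$ and $C$ denote positive constants that depend only on $\kappa,\Delta,K,\eta$. Note that $1\le\Lambda\le\sqrt n$.

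## 4 A Geometric Annealing Scheme

For $s\in(q,1)$, put $K_1=(\Delta+1)K$ and

$$
\lambda=a-b(s+s^{-1})\in(0,1),\qquad \Gamma=\max_v\Big(\sum_i s^{2d(v,i)}\Big)^{1/2},
$$

$$
\delta=\frac{q\lambda^2}{32K_1^2\Gamma},\qquad J=\Big\lceil\frac5{\eta\lambda}\Big\rceil .
$$

The scheme is shown in Fig. 1. Its schedule does not depend on the particular posterior.

> 1) **Initialization:** Set $x=\mu_1$ and $k=0$.
> 2) **Cooling:** Increase $k$ by one and set $\sigma=(1-\delta)^k$.
> 3) **Relaxation:** Apply $x\leftarrow x-\eta\nabla F_\sigma(x)$ at least $J$ times. This ends stage $k$. Return to 2).

Fig. 1. Geometric variational MAP annealing.

**Theorem 1.** *For every regular posterior on $G$ and every $s\in(q,1)$,*

$$
\|\mu_\sigma-x^*\|_\infty\le \frac{K_1\Gamma}{\lambda}\,\sigma\qquad(0<\sigma\le1), \tag{2}
$$

*and at the end of stage $k$ the scheme of Fig. 1 satisfies*

$$
\|x-x^*\|_\infty\le \frac{2K_1\Gamma}{\lambda}\,(1-\delta)^k. \tag{3}
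$$

*Moreover, $s$ can be chosen so that $\lambda\ge c/\log n$ and $\Gamma\le C\Lambda\sqrt{\log n}$. Then $\delta\ge c/(\Lambda\log^{5/2}n)$ and $J\le C\log n$.*

**Proof.** See Appendix 2, which uses the lemmas of Appendix 1. □

For regular posteriors, (2) supplies a rate for the limit theorem of [1]. The next section shows that this rate, the cooling ratio, and the total number of sweeps are all optimal up to powers of $\log n$.

## 5 A Lower Bound for Local Annealing

**Theorem 2.** *For every $\kappa>1$ and $\Delta\ge2$ there is $K_0$ such that, for $K\ge K_0$ and $\eta\in(0,1/K]$, there are constants $C,c_0>0$ with the following property. Every graph $G$ as in Section 3 with $\Lambda\ge C$ carries a regular posterior such that*

$$
\|\mu_\sigma-x^*\|_\infty\ge\Lambda\sigma/C\qquad(0<\sigma\le1),
$$

*and has a node $v$ at which every local annealing of this posterior satisfies the following.*

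*(a) For all $t\ge0$,*

$$
|x^t_v-x^*_v|\ \ge\ \max\big\{e^{-Ct/\Lambda},\ \Lambda\sigma_{t-1}/C\big\}.
$$

*(b) Let $\bar\sigma=\min(\sigma_{t-1},c_0)$ for some $t\ge0$. Suppose that*

$$
\sigma_t<\Big(1-\frac{C\log n}{\Lambda}\Big)\bar\sigma
$$

*and that the value $\sigma_t$ is kept for at least $C\log n$ sweeps. Then $|x^{t'}_v-x^*_v|\ge\bar\sigma$ for all $t'\ge t+C\log n$.*

**Proof.** See Appendix 4. The posterior and the necessary lemmas are given in Appendix 3. □

The posterior has three parts.

1. Nodes at distance $r$ from $v$ receive skewed potentials, so that smoothing pushes each of them with a force of order $\sigma$.
2. A tree of quadratic potentials adds these forces coherently. Its root is displaced by at least a constant times $\Lambda\sigma$, although the Hessian spectrum stays in $[1,\kappa]$.
3. The node $v$ is tied to the root by a spring with a narrow barrier at every dyadic extension below a fixed cutoff.

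Smoothing erases the barriers at extensions up to order $\sigma$, while those much further out persist. The root must therefore travel a distance $\Lambda\sigma$ while pulling $v$ with a spring that locks if stretched beyond a constant multiple of $\sigma$. The spring also pulls back on the root, which destroys monotonicity. Controlling this feedback is the main difficulty in the proof.

The example satisfies the hypotheses of [1, Theorem 1]. The lower bound is specific to local annealing. It does not address reheating, momentum, extrapolation along the path, or updates that jump over barriers.

## 6 Consequences for Typical Networks

In this section $K\ge K_0$. Let $T(G,\varepsilon)$ be the least $t$ such that, for every regular posterior on $G$, some local annealing reaches $\|x-x^*\|_\infty\le\varepsilon$ within $t$ sweeps.

### 6.1 The Optimal Rate

**Corollary 1.** *If $\Lambda\ge C$ and $0<\varepsilon\le1/n$, then*

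$$
c\,\Lambda\log\frac1\varepsilon\ \le\ T(G,\varepsilon)\ \le\ C\,\Lambda\,\log^{7/2}n\ \log\frac1\varepsilon .
$$

*The upper bound holds for every value of $\Lambda$.*

**Proof.** The lower bound is Theorem 2(a). For the upper bound, use (3) with $J$ sweeps per stage and note that $K_1\Gamma/\lambda\le Cn$. □

Thus geometric cooling is optimal up to logarithmic factors. In comparison, Theorem 2(a) shows that the hyperbolic schedule $\sigma^2=1/k$ can require $c\Lambda^2/\varepsilon^2$ temperatures. Theorem 2(b) shows that longer inner loops cannot compensate for a coarser schedule.

### 6.2 Trees and the Critical Condition Number

For $\Delta\ge3$, let

$$
\kappa_c=\left(\frac{\sqrt{\Delta-1}+1}{\sqrt{\Delta-1}-1}\right)^2,\qquad \alpha=\frac12-\frac{\log(1/q)}{\log(\Delta-1)} .
$$

The equation $\kappa=\kappa_c$ is equivalent to $(\Delta-1)q^2=1$. For $\Delta=3,4,5$, the critical values are $17+12\sqrt2$, $7+4\sqrt3$, and $9$.

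**Corollary 2.** *Consider connected graphs of maximum degree at most $\Delta\ge3$.*

1. *If $\kappa<\kappa_c$, then $T(G,\varepsilon)\le C\log(1/\varepsilon)$ for all $G$ and all $\varepsilon\le1/2$.*
2. *If $\kappa\ge\kappa_c$, then $T(G,\varepsilon)\le Cn^\alpha\log^{7/2}n\,\log(1/\varepsilon)$ for all $G$ and all $\varepsilon\le1/n$.*
3. *If $\kappa>\kappa_c$, then $\alpha>0$, and $T(G,\varepsilon)\ge cn^\alpha\log(1/\varepsilon)$ for all large complete $(\Delta-1)$-ary trees and all $\varepsilon<1$.*

**Proof.** We always have $N_r(v)\le\min\{n,2(\Delta-1)^r\}$. In the first case, choose $s\in(q,(\Delta-1)^{-1/2})$. Then $\Gamma$ and $1/\lambda$ are bounded, and (3) applies.

For $\kappa\ge\kappa_c$, the function $q^r\min\{n,(\Delta-1)^r\}^{1/2}$ is largest at $r=\log n/\log(\Delta-1)$, where it equals $n^\alpha$. Hence $\Lambda\le\sqrt2\,n^\alpha$, and Corollary 1 applies. A complete $(\Delta-1)$-ary tree of depth $r$ has $(\Delta-1)^r\ge n/2$ leaves, so $\Lambda\ge(n/2)^\alpha$. Theorem 2(a) gives the last claim. □

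### 6.3 Chains and Grids

**Corollary 3.** *For a family of connected graphs of bounded degree, $T(G,1/2)$ is bounded over the family for every choice of $\kappa$, $K\ge K_0$, and $\eta$ if and only if $\sup_{G,v}N_r(v)\le e^{o(r)}$. In that case, $T(G,\varepsilon)=O(\log(1/\varepsilon))$ uniformly over the family for $\varepsilon\le1/2$.*

**Proof.** Under the growth condition, $\Gamma$ is bounded for any fixed $s\in(q,1)$, and (3) applies. Otherwise there is $\omega>1$ such that $N_r(v)\ge\omega^r$ occurs for arbitrarily large $r$. Choose $\kappa$ with $q^2\omega>1$. Then $\Lambda$ is unbounded, and Theorem 2(a) applies. □

For regular posteriors on chains and image grids, annealing from $\mu_1$ to a fixed accuracy therefore takes a number of node updates linear in $n$. Bounded degree alone does not guarantee this, even without loops.

## 7 Conclusion and Future Work

For regular posteriors and local annealing, this paper establishes two facts.

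1. Geometric cooling is optimal up to logarithmic factors on every bounded-degree graph, and its rate is determined by $\Lambda$.
2. At $(\Delta-1)q^2=1$, the worst-case number of sweeps changes from being independent of $n$ to being polynomial in $n$.

Several questions remain.

1. What is the exact power of $\log n$, in particular at $\kappa=\kappa_c$?
2. Can reheating or node-dependent temperatures restore nearly linear total work above the threshold?
3. How many samples suffice to retain the rate of Theorem 1 when the gradients are estimated by Monte Carlo simulation?

## Appendix 1: Lemmas for Theorem 1

Let $W_v=\operatorname{diag}(s^{d(v,i)})_i$ and $\|x\|_s=\max_v\|W_vx\|_2$. Then

$$
\|x\|_\infty\le\|x\|_s\le\Gamma\|x\|_\infty .
$$

The induced matrix norm satisfies $\|X\|_s\le\max_v\|W_vXW_v^{-1}\|_2$. A matrix is *supported on $G$* if $X_{ij}=0$ whenever $d(i,j)>1$. Every Hessian of $F_\sigma$ has this property.

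**Lemma 1.** *Under (R1), $\|\partial_\sigma\nabla F_\sigma(x)\|_\infty\le K_1$ and*

$$
\|\nabla^2F_\sigma(x)-\nabla^2F_\sigma(x')\|_s\le \frac{K_1}{q\sigma}\|x-x'\|_\infty .
$$

**Proof.** The function $\partial_if$ depends on at most $\Delta+1$ coordinates. Hence

$$
|\partial_iF_\sigma(x)-\partial_iF_{\sigma'}(x)|\le K|\sigma-\sigma'|\,E\max_{d(i,j)\le1}|\xi_j|\le K_1|\sigma-\sigma'| .
$$

Next, $\partial_j\partial_iF_\sigma(x)=\sigma^{-1}E[\xi_j\,\partial_if(x+\sigma\xi)]$. Each entry of the difference of Hessians is therefore at most $K\|x-x'\|_\infty/\sigma$ in absolute value. Conjugation by $W_v$ multiplies a nonzero entry by at most $1/s<1/q$, and each row and column has at most $\Delta+1$ nonzero entries. □

**Lemma 2.** *Let $H$ be real symmetric and supported on $G$, with $I\preceq H\preceq\kappa I$. Then $\|H^{-1}\|_s\le1/\lambda$, and $\|(I-\eta H)^t\|_s\le2(1-\eta\lambda)^t$ for all integers $t\ge0$.*

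**Proof.** Fix $v$. Write $H-aI=H_0+H_1+H_1^{T}$, where $H_k$ retains the entries with $d(v,i)-d(v,j)=k$. For a unit vector $u\in\mathbb C^n$, let $\zeta_k=u^*H_ku$; the number $\zeta_0$ is real.

We have $\|H-aI\|_2\le2b$. Conjugating by the unitary matrix $\operatorname{diag}(e^{\mathrm i\phi\, d(v,j)})_j$ gives $|\zeta_0+2\operatorname{Re}(e^{\mathrm i\phi}\zeta_1)|\le2b$ for every real $\phi$. Thus $|\zeta_0|+2|\zeta_1|\le2b$. For $X=W_vHW_v^{-1}$, it follows that

$$
|u^*Xu-a|=|\zeta_0+s\zeta_1+s^{-1}\bar\zeta_1|\le b(s+s^{-1})=a-\lambda .
$$

Hence $|u^*Xu|\ge\lambda$, which gives $\|X^{-1}\|_2\le1/\lambda$. Since $\eta a\le1$, we also have $|u^*(I-\eta X)u|\le1-\eta\lambda$.

The numerical radius $\operatorname{nr}(Z)=\max_{\|u\|_2=1}|u^*Zu|$ of a complex matrix satisfies $\|Z\|_2\le2\operatorname{nr}(Z)$ and Berger's inequality $\operatorname{nr}(Z^t)\le\operatorname{nr}(Z)^t$ [17]. Applying these facts to $I-\eta X$ and its powers proves the second bound. □

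**Lemma 3.** *Let the posterior be regular, fix $\sigma\in(0,1]$, and put $c_1=q\lambda/(8K_1)$. If $\|x^0-\mu_\sigma\|_s\le c_1\sigma$, then the iteration $x^{t+1}=x^t-\eta\nabla F_\sigma(x^t)$ satisfies*

$$
\|x^t-\mu_\sigma\|_s\le2(1-\eta\lambda/2)^t\,\|x^0-\mu_\sigma\|_s .
$$

**Proof.** Put $e_t=x^t-\mu_\sigma$ and $H=\nabla^2F_\sigma(\mu_\sigma)$. Then $e_{t+1}=(I-\eta H)e_t-\eta E_te_t$, where

$$
E_t=\int_0^1\big(\nabla^2F_\sigma(\mu_\sigma+\omega e_t)-H\big)\,d\omega .
$$

Suppose the claim holds for all $k<t$. Then $\|e_k\|_\infty\le2c_1\sigma$, so $\|E_k\|_s\le\lambda/4$ by Lemma 1. With $p_1=1-\eta\lambda$ and $p_2=1-\eta\lambda/2$, Lemma 2 gives

$$
\|e_t\|_s\le\Big(2p_1^t+\eta\lambda\sum_{k<t}p_1^{t-1-k}p_2^k\Big)\|e_0\|_s=2p_2^t\|e_0\|_s. \qquad\square
$$

## Appendix 2: Proof of Theorem 1

By (R2) and the implicit function theorem, $\mu_\sigma$ is differentiable, with derivative $-(\nabla^2F_\sigma)^{-1}\partial_\sigma\nabla F_\sigma$ evaluated at $\mu_\sigma$. Lemmas 1 and 2 give

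$$
\|\mu_\sigma-\mu_{\sigma'}\|_s\le V|\sigma-\sigma'|,\qquad V=K_1\Gamma/\lambda. \tag{4}
$$

Thus $\mu_\sigma$ has a limit as $\sigma\to0$. Since $F_\sigma\to f$ locally uniformly, the limit minimizes $f$ and equals $x^*$. This proves (2).

We claim that a stage at $\sigma$ ends with $\|x-\mu_\sigma\|_s\le c_1\sigma/4$. This holds initially. Suppose it holds at $\sigma$, and let $\sigma'=(1-\delta)\sigma$. Since $V\delta=c_1/4$ and $\delta\le1/2$, (4) gives

$$
\|x-\mu_{\sigma'}\|_s\le c_1\sigma/2\le c_1\sigma' .
$$

Lemma 3 applies, and $2(1-\eta\lambda/2)^J\le2e^{-5/2}<1/4$ proves the claim at $\sigma'$. Together with (2) and $c_1\le V$, this proves (3).

Finally, put $s_0=(1+q)/2$. Take $r_0=\lceil C\log n\rceil$ so large that $ns_0^{2r_0}\le1$ and $s:=q(1+1/r_0)\le s_0$. Then

$$
\lambda=b(s-q)\Big(\frac1{qs}-1\Big)\ge\frac c{\log n}.
$$

For $r\le r_0$ we have $s^{2r}N_r(v)\le e^2\Lambda^2$, and the terms with $r>r_0$ sum to at most $1$. Hence $\Gamma^2\le(r_0+1)e^2\Lambda^2+1$. □

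## Appendix 3: Construction and Lemmas for Theorem 2

### A3.1 The Spring

Choose first $R\ge4$ large and then $0<\tau\le1/(8R^2)$ small, both depending only on $\kappa$, so that

$$
E[(1+\xi^2)Z]\le\min\Big\{\frac ba,\frac14\Big\},\qquad Z=\tfrac12\big(1+|\xi|-R/2\big)_+^2+8\tau(1+|\xi|)^2. \tag{5}
$$

Let $U_j=2^{-j}R$ for $j\ge1$. Define $w$ by $w(0)=0$ and

$$
w'(u)=a\big(\min(u,R)-\beta(u)\big),\qquad \beta(u)=\frac4\tau\sum_{j\ge1}\big(\tau U_j-|u-U_j|\big)_+ .
$$

The $j$th tent has height $4U_j$ and area $4\tau U_j^2$. The tents have disjoint supports in $(0,R)$, so $w'$ is $a(1+4/\tau)$-Lipschitz. Summing their areas gives $0\le\int_0^u\beta\le8\tau\min(|u|,R)^2$.

The convex function $\Psi(u)=\int_0^u\min(t,R)\,dt$ is at least $\min(|u|,R)^2/2$. Since $16\tau\le1/8$, we obtain

$$
\tfrac78\,a\Psi(u)\le w(u)\le a\Psi(u)\le au^2/2. \tag{6}
$$

**Lemma 4.** *For $0<\sigma\le2$, the function $w_\sigma(u)=E\,w(u+\sigma\xi)$ has these properties.*

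1. *$w_\sigma'(u)\le au$, $\ |w_\sigma'(u)|\le4a(|u|+\sigma)$, and $|w_\sigma'(u)|\le a(2R+\max(-u,0)+\sigma)$.*
2. *$w'_\sigma(u)<0$ whenever $|u-U_j|\le\tau U_j/4$ and $\sigma\le\tau U_j/4$.*
3. *$w_\sigma$ has a unique global minimizer $u_\sigma$. It lies in $[0,\sigma)$, is continuous in $\sigma$, and satisfies $|w''_\sigma(u_\sigma)-a|\le b$.*
4. *If $\sigma\ge1$, then $w_\sigma''>0$ everywhere.*

**Proof.** For 1, average the pointwise bounds $w'(u)\le au$, $|w'(u)|\le4a|u|$, and $|w'(u)|\le a(2R+\max(-u,0))$.

For 2, note that $E\beta(u+\sigma\xi)\ge(4/\tau)(\tau U_j-|u-U_j|-\sigma)\ge2U_j>u$.

For 3, let $P(u)=u^2/2-w(u)/a=\frac12(u-R)_+^2+\int_0^u\beta$. If $|u|\le\sigma$, then $0\le P(u+\sigma\xi)\le\sigma^2Z$. By (5),

$$
|w_\sigma''(u)-a|=a\sigma^{-2}\,\big|E[(\xi^2-1)P(u+\sigma\xi)]\big|\le b\qquad(|u|\le\sigma).
$$

Let $\Psi_\sigma$ be the smoothing of $\Psi$. By (5) and (6), $\Psi_\sigma(\pm\sigma)\ge w_\sigma(\pm\sigma)/a\ge3\sigma^2/4$, while $\Psi_\sigma(0)\le\sigma^2/2$. Convexity gives $\Psi_\sigma(u)\ge3\sigma^2/4$ for $|u|\ge\sigma$. For such $u$,

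$$
w_\sigma(u)\ge\tfrac{21}{32}a\sigma^2>\tfrac12a\sigma^2\ge w_\sigma(0).
$$

The global minimizer therefore lies in $(-\sigma,\sigma)$, where $w_\sigma$ is strongly convex. It is unique, and it is continuous by the implicit function theorem. It is nonnegative because $0=w'_\sigma(u_\sigma)\le au_\sigma$.

For 4, write

$$
w_\sigma''(u)/a=\Pr(u+\sigma\xi<R)-\sigma^{-1}E[\xi\beta(u+\sigma\xi)] .
$$

If $u\ge R$, then $\xi\beta(u+\sigma\xi)\le0$, so the expression is positive. If $u<R$, the probability exceeds $1/2$. Since $|t|$ times the standard Gaussian density is at most $1/4$, the second term has absolute value at most $\frac14\sigma^{-2}\int\beta\le2\tau R^2\le1/4$. □

### A3.2 The Tree and the Posterior

Let $v$ and $r$ attain the maximum in (1). If $\Lambda>\sqrt\Delta$, then $r\ge2$. Also, $q^r\sqrt n\ge1$ gives $r\le C\log n$.

In a breadth-first tree from $v$, some child $\rho$ of $v$ has $M\ge N_r(v)/\Delta$ descendants at distance $r$ from $v$. Let $\mathcal T$ be the union of the tree paths from $\rho$ to these descendants. It has root $\rho$ and $M$ leaves, all at depth $r-1\ge1$. Write $i^-$ for the parent of $i\ne\rho$, and $\ell_i$ for the number of leaves at or below $i$.

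With $y=(x_i)_{i\in\mathcal T}$ and $z=x_v$, define

$$
\Phi(y)=\frac a2\sum_{i\in\mathcal T}y_i^2-b\sum_{i\in\mathcal T\setminus\{\rho\}}\sqrt{\frac{\ell_i}{\ell_{i^-}}}\;y_iy_{i^-}-\frac b2\sum_{i\text{ leaf}}y_i|y_i|,
$$

$$
f(x)=\Phi(y)+w(z-\nu y_\rho)+\frac12\sum_{i\notin\mathcal T\cup\{v\}}x_i^2, \tag{7}
$$

where

$$
\theta=\frac\tau{32},\qquad \nu=\min\Big\{\frac b{2\kappa},\ \frac1a\sqrt{\frac{\eta\theta}{48}}\Big\}.
$$

Smoothing at $\sigma$ turns the first two terms of (7) into $\Phi_\sigma(y)=E\,\Phi(y+\sigma\xi)$ and $w_{\tilde\sigma}(z-\nu y_\rho)$, where $\tilde\sigma=\sigma\sqrt{1+\nu^2}\in[\sigma,2\sigma]$.

**Lemma 5.** *For $K\ge K_0:=a+b(\Delta+1)+2a(1+4/\tau)$, (7) defines a regular posterior with $x^*=0$.*

**Proof.** The ratios $\ell_i/\ell_{i^-}$ sum to one over the children of a node. For every real vector $\zeta$ on $\mathcal T$, this gives

$$
2\Big|\sum_{i\ne\rho}\sqrt{\frac{\ell_i}{\ell_{i^-}}}\,\zeta_i\zeta_{i^-}\Big|\le\sum_{i\ne\rho}\Big(\zeta_i^2+\frac{\ell_i}{\ell_{i^-}}\zeta_{i^-}^2\Big)=2\|\zeta\|_2^2-\zeta_\rho^2-\sum_{i\text{ leaf}}\zeta_i^2 .
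$$

The leaf terms of $\Phi$ have second derivatives $\pm b$ almost everywhere. Hence $\Phi(y)\ge\|y\|_2^2/2$ and, for all $y$,

$$
\big|\zeta^T\nabla^2\Phi_\sigma(y)\zeta-a\|\zeta\|_2^2\big|\le2b\|\zeta\|_2^2-b\zeta_\rho^2. \tag{8}
$$

Together with (6), this shows that $e^{-f}$ is integrable and that $0$ is the unique minimizer of $f$. The Lipschitz bound in (R1) follows term by term from (7).

In the coordinates $(y,z-\nu y_\rho)$, the objective $F_\sigma$ separates. By (8) and Lemma 4, it has a unique global minimizer that is continuous in $\sigma$, and $F_1$ is strictly convex. Let $k=w''_{\tilde\sigma}(u_{\tilde\sigma})$. Then $|k-a|\le b$ and $k\nu\le b/2$, so

$$
\big|k(\zeta_v-\nu\zeta_\rho)^2-a\zeta_v^2\big|\le2b\zeta_v^2+b\zeta_\rho^2 .
$$

Adding this to (8) places the Hessian spectrum at $\mu_\sigma$ in $[a-2b,a+2b]=[1,\kappa]$. The remaining nodes contribute the eigenvalue $1$. □

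We now rescale the tree by $Y_i=y_i\sqrt{M/\ell_i}$, so that $Y_\rho=y_\rho$. Let $B_i^\sigma(Y)$ be the value of $Y_i$ that minimizes $\Phi_\sigma$ when the other coordinates are fixed. With $Y_{\rho^-}:=0$, it is the unique solution of

$$
aB_i=bY_{i^-}+b\sum_{j:\,j^-=i}\frac{\ell_j}{\ell_i}Y_j+b\,\mathbf 1_{\{i\text{ leaf}\}}\,E\big|B_i+\sigma\sqrt M\xi\big|. \tag{9}
$$

**Lemma 6.** *The map $B^\sigma$ is coordinatewise nondecreasing in $Y$ and in $\sigma$. It is a contraction in $\|\cdot\|_\infty$ with factor $1-1/a$. Its fixed point is $\sigma m$, where $m\ge0$ does not depend on $\sigma$ and $m_\rho\ge c\Lambda$.*

**Proof.** The expectation in (9) is $1$-Lipschitz in $B_i$ and nondecreasing in $\sigma$. This gives monotonicity. It also gives the Lipschitz constant $2b/a=1-1/a$ at nonleaves and $b/(a-b)\le2b/a$ at leaves. By homogeneity, the fixed point is $\sigma m$.

Iterating the map shows that $Y\le B^\sigma(Y)$ implies $Y\le\sigma m$, and that $Y\ge B^\sigma(Y)$ implies $Y\ge\sigma m$. Taking $Y=0$ gives $m\ge0$.

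Now assign to each node at depth $k$ the value

$$
Y^{(k)}=\sqrt{2M/\pi}\,\big(q^{r-k}-q^{r+k+2}\big).
$$

This sequence satisfies $aY^{(k)}=bY^{(k-1)}+bY^{(k+1)}$ and $Y^{(-1)}=0$. Moreover,

$$
Y^{(r)}\le\sqrt{2M/\pi}\le E\big|Y^{(r-1)}+\sqrt M\xi\big| .
$$

Thus $Y\le B^1(Y)$, and $m_\rho\ge(1-q^2)q^r\sqrt{2M/\pi}\ge c\Lambda$. □

### A3.3 A Monotone Comparison Process

Fix any local annealing of (7). A superscript $+$ denotes a value after one step. Write $W=w_{\tilde\sigma}$ for the current smoothed spring.

**Lemma 7.** *Every local move of a node $i\in\mathcal T$ has the form*

$$
Y_i^+=(1-\omega)Y_i+\omega B_i^\sigma(Y)+\mathrm{err}_i,\qquad\omega\in[\eta,1].
$$

*Here $\mathrm{err}_i=0$ for $i\neq\rho$, and $|\mathrm{err}_\rho|\le\nu\varphi$, where*

$$
\varphi=\max\big\{|W'(z-\nu y_\rho)|,\ |W'(z-\nu y_\rho^+)|\big\}.
$$

**Proof.** For $i\ne\rho$, the objective has curvature at least $1$ in $y_i$. A local move therefore covers a fraction between $\eta$ and $1$ of the distance to the coordinatewise minimizer.

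At the root, $\partial_\rho F_\sigma=a(y_\rho-B_\rho)-\nu W'(z-\nu y_\rho)$. If the root moves down, the two conditions on a local move give

$$
B_\rho-\nu\varphi\ \le\ y_\rho^+\ \le\ (1-\eta a)y_\rho+\eta aB_\rho+\nu\varphi .
$$

Thus $y_\rho^+$ is within $\nu\varphi$ of the segment corresponding to $\omega\in[\eta a,1]$. An upward move is symmetric. If the derivative vanishes, take $\omega=1$. □

Define a process $\hat Y$ that starts at $m$, as $Y$ does. Whenever node $i$ is updated, set

$$
\hat Y_i^+=(1-\omega)\hat Y_i+\omega B_i^\sigma(\hat Y),
$$

with the same $\omega$ as in Lemma 7. This is the motion of the tree without the spring. Put

$$
A=\nu m_\rho\ge c\Lambda,\qquad S=\nu\hat Y_\rho,\qquad g=z-S,
$$

$$
D(i)=\nu|Y_i-\hat Y_i|,\qquad D=\max_{i\in\mathcal T}D(i).
$$

A subscript $t$ on $S,g,z,D$ denotes the value before sweep $t$.

**Lemma 8.** *There is an integer $J_0\le C\log n$ for which the following hold.*

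1. *$S$ never increases, $S_0=A$, and $S_t\ge A\sigma_{t-1}$.*
2. *$S_{t+1}\ge(b/a)^2S_t$.*
3. *If sweeps $t,\dots,t+J_0-1$ all use the value $\sigma$, then $S_{t+J_0}\le A\sigma+S_t/n$.*

**Proof.** The inequality $\hat Y\ge B^\sigma(\hat Y)$ holds initially and survives any decrease of $\sigma$. It also survives a step, because $B^\sigma(\hat Y)\le\hat Y^+\le\hat Y$ implies $B^\sigma(\hat Y^+)\le B^\sigma(\hat Y)\le\hat Y^+$. Thus $\hat Y$ is nonincreasing and $\hat Y\ge\sigma m\ge0$. This proves 1.

By (9), every child $j$ of $\rho$ satisfies $\hat Y_j\ge(b/a)\hat Y_\rho$. Hence $B_\rho^\sigma(\hat Y)\ge(b/a)^2\hat Y_\rho$, which proves 2.

Similarly, $\hat Y_{j^-}\ge(b/a)(\ell_j/\ell_{j^-})\hat Y_j$. Multiplying along a path from the root gives

$$
\|\hat Y-\sigma m\|_\infty\le\|\hat Y\|_\infty\le M(a/b)^r\,\hat Y_\rho\le n^C\hat Y_\rho .
$$

By Lemma 6, a sweep at $\sigma$ multiplies $\|\hat Y-\sigma m\|_\infty$ by at most $1-\eta/a$. Choosing $J_0$ with $(1-\eta/a)^{J_0}n^C\le1/n$ proves 3. □

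For $h\in(0,R]$, say that the state *has level $h$* if

$$
\sigma\le h,\qquad D\le\theta h,\qquad g\ge-h,\qquad\min(g,R)\le h .
$$

A state may have several levels. Let $U(h)$ be the unique $U_j$ in $(h/4,h/2]$.

**Lemma 9.** *Consider a step from a state of level $h$, and put $h^+=\max\{h,\min(g^+,R)\}$.*

1. *We have $z^+\ge z-\max(g+\theta h,0)$. If $v$ is updated, then $g^+\ge-(1-\eta/2)h$. Otherwise $g^+\ge g$.*
2. *Every updated node $i\in\mathcal T$ satisfies $D^+(i)\le(1-\frac\eta{2a})\theta h^+$. The new state has level $h^+$.*
3. *If $\sigma\le\theta h$ and $g\ge U(h)$, then $g^+\ge U(h)$.*

**Proof.** Put $e=\nu y_\rho-S$, so that $|e|\le\theta h$. The extension of the spring is $u=g-e$. If $v$ is not updated, claims 1 and 3 follow from $S^+\le S$.

Suppose $v$ is updated. By Lemma 4, $W'(u)\le au$. A nonnegative extension therefore cannot be moved below zero, and a negative one increases by at least $\eta|u|$. This gives the bound on $z^+$. It also gives $z^+-\nu y_\rho\ge\min\{0,(1-\eta)u\}$, whence

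$$
g^+\ge z^+-S\ge\min\{e,\ (1-\eta)g+\eta e\}\ge-(1-\eta/2)h .
$$

Under the hypotheses of 3, both $|e|$ and $\tilde\sigma$ are at most $2\theta h<\tau U(h)/4$. Lemma 4 gives $W'(U(h)-e)<0$, so a local move cannot cross this point downward. Hence $g^+\ge z^+-S\ge U(h)$.

It remains to prove 2. For $i\neq\rho$, Lemmas 6 and 7 give $D^+(i)\le(1-\eta/a)\theta h$. At the root, they give

$$
D^+(\rho)\le(1-\eta/a)\theta h+\nu^2\varphi. \tag{10}
$$

The two arguments of $W'$ in $\varphi$ lie within $\theta h$ of $g$ and within $D^+(\rho)$ of $z-S^+$, respectively. Also, $z-S^+\ge g\ge-h$.

If $h^+<R$, then $g\le h$ and $g^+\le h^+$. Claim 1 gives $z-S^+=g^++(z-z^+)\le3h^+$, so both arguments have absolute value at most $3h^++D^+(\rho)$. If $h^+=R$, both arguments are at least $-2h-D^+(\rho)$. We use the second bound of Lemma 4(1) in the first case and the third bound in the second. Since $\tilde\sigma\le2h$, either case yields

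$$
\varphi\le4a\big(5h^++D^+(\rho)\big).
$$

Put $\chi=\eta/(12a)$. The choice of $\nu$ ensures $4a\nu^2\le\theta\chi$. Thus (10) becomes

$$
(1-\theta\chi)D^+(\rho)\le(1-7\chi)\theta h^+,
$$

which implies $D^+(\rho)\le(1-6\chi)\theta h^+$. Nodes that are not updated keep their deviations. Together with claim 1, this shows that the new state has level $h^+$. □

**Lemma 10.** *If a state has level $h$, with $\sigma\le\theta h$ and $g\ge h/2$, then $g\ge h/4$ in all later states.*

**Proof.** Consider the property that the state has level $h$, with $\sigma\le\theta h$ and $g\ge U(h)$. It holds initially and survives a decrease of $\sigma$.

After a step, it holds with $h^+$ in place of $h$. Indeed, the new state has level $h^+$ by Lemma 9(2). If $h^+=h$, Lemma 9(3) applies. If $h^+>h$, then $g^+\ge h^+\ge U(h^+)$. These levels never decrease, and $U(h)>h/4$. □

## Appendix 4: Proof of Theorem 2

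Use the posterior (7). By Lemmas 5 and 6, it is regular, $x^*=0$, and the root coordinate of $\mu_\sigma$ is $\sigma m_\rho\ge c\Lambda\sigma$. Put

$$
L=\frac{(a/b)^2}{\theta}\ge\max(R,8),\qquad\gamma=\frac LA\le\frac C\Lambda,\qquad h_t=\min(R,\gamma S_t).
$$

Since $\Lambda$ is large and $n\ge\Lambda^2$, we may assume that $3\gamma\le\eta/(2a)$ and $L/n<R/2$.

**The initial phase.** At the start, $D=0$, and $g\ge0$ by Lemma 4(3). The initial state therefore has level $R$. By Lemma 9, so does every later state. As long as $\gamma S_t\ge R$, which holds at $t=0$, we have

$$
z_t\ge S_t-R\ge S_t/2\ge R. \tag{11}
$$

If this lasts forever, (a) follows from (11) and Lemma 8(1). Otherwise, let $t_1$ be the last time at which $\gamma S_t\ge R$. Lemma 8(2) gives $\gamma S_{t_1}<(a/b)^2R$. By Lemma 8(1),

$$
\sigma_t\le S_t/A=\gamma S_t/L\le\theta h_t\qquad(t\ge t_1). \tag{12}
$$

**Slow motion until the spring locks.** Call sweep $t\ge t_1$ *quiet* if $g<h_t/2$ at its start and after each of its steps. Let $t_2\ge t_1$ be the first sweep that is not quiet, with $t_2=\infty$ if there is none. We show by induction that

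$$
D_t\le\theta h_t,\qquad g_t\ge-h_t\qquad(t_1\le t\le t_2). \tag{13}
$$

This holds at $t_1$, where $h_{t_1}=R$.

Suppose (13) holds at the start of a quiet sweep $t$. By (12) and Lemma 9, the state has level $h_t$ throughout that sweep. Every node is updated exactly once, so Lemma 9 also gives

$$
D_{t+1}\le\Big(1-\frac\eta{2a}\Big)\theta h_t,\qquad g_{t+1}\ge-\Big(1-\frac\eta2\Big)h_t,\qquad z_{t+1}\ge z_t-h_t .
$$

Using $z_t\ge S_t-h_t$ and $g_{t+1}<h_t/2$, we obtain

$$
S_{t+1}=z_{t+1}-g_{t+1}\ge S_t-3h_t\ge(1-3\gamma)S_t. \tag{14}
$$

Consequently, $h_{t+1}\ge(1-3\gamma)h_t\ge(1-\frac\eta{2a})h_t$. This proves (13) at $t+1$.

If $t_2<\infty$, consider the first moment in sweep $t_2$ at which $g\ge h_{t_2}/2$. By (13) and Lemma 9, that state has level $h=\max\{h_{t_2},\min(g,R)\}$. It satisfies $g\ge h/2$, and $\sigma\le\theta h$ by (12). Lemma 10 yields

$$
z_t\ge S_t+h_{t_2}/4\qquad(t>t_2). \tag{15}
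$$

**Part (a).** For $t_1\le t\le t_2$, (13) and (14) give

$$
z_t\ge S_t-h_t\ge S_t/2\ge h_t\ge R(1-3\gamma)^t .
$$

Combine this with (11) and (15). For every $t$, we obtain

$$
z_t\ge\frac R4(1-3\gamma)^t\ge e^{-6\gamma t}\qquad\text{and}\qquad z_t\ge\frac{S_t}2\ge\frac{A\sigma_{t-1}}2 .
$$

Since $\gamma\le C/\Lambda$ and $A\ge c\Lambda$, this proves (a).

**Part (b).** Set $c_0=R/(2L)$. Take the constant $C$ in the theorem so large that

$$
C\log n\ge2J_0\qquad\text{and}\qquad \frac{C\log n}{\Lambda}\ge6\gamma J_0+\frac1n .
$$

The hypothesis of (b) is impossible unless $C\log n/\Lambda<1$, so we may assume $6\gamma J_0+1/n<1$.

Write $\sigma=\sigma_t<c_0$. By Lemma 8(3),

$$
\gamma S_{t+J_0}\le L\sigma+L/n<R .
$$

Hence $t_1$ exists and $t_1<t+J_0$. Let $t_3=\max(t,t_1)$. The sweeps $t_3,\dots,t_3+J_0-1$ all use $\sigma$. Moreover, $S_{t_3}\ge A\bar\sigma$. This follows from Lemma 8(1) if $t_3=t$, and from $S_{t_1}\ge R/\gamma=2Ac_0$ otherwise.

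If $t_2\ge t_3+J_0$, then (14) and Lemma 8(3) give

$$
(1-3\gamma J_0)S_{t_3}\le S_{t_3+J_0}\le A\sigma+S_{t_3}/n .
$$

It would follow that $\sigma\ge(1-3\gamma J_0-1/n)\bar\sigma$, contrary to the hypothesis. Thus $t_2<t_3+J_0\le t+2J_0$.

If $t_2\le t_3$, then $h_{t_2}\ge h_{t_3}$ by monotonicity. Otherwise, (14) gives $h_{t_2}\ge(1-3\gamma J_0)h_{t_3}\ge h_{t_3}/2$. Finally, $h_{t_3}\ge\min(R,L\bar\sigma)=L\bar\sigma$. By (15),

$$
z_{t'}\ge L\bar\sigma/8\ge\bar\sigma\qquad\text{for all }t'\ge t+2J_0 .
$$

This proves (b). □

## References

[1] G. Hua and Y. Wu, "Variational Maximum A Posteriori by Annealed Mean Field Analysis," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 27, no. 11, 2005.

[2] S. Geman and D. Geman, "Stochastic Relaxation, Gibbs Distributions, and the Bayesian Restoration of Images," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 6, pp. 721-741, 1984.

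[3] B. Hajek, "Cooling Schedules for Optimal Annealing," *Math. Operations Research*, vol. 13, pp. 311-329, 1988.

[4] A. Blake and A. Zisserman, *Visual Reconstruction*. MIT Press, 1987.

[5] H. Mobahi and J.W. Fisher III, "A Theoretical Analysis of Optimization by Gaussian Continuation," *Proc. AAAI Conf. Artificial Intelligence*, 2015.

[6] E. Hazan, K.Y. Levy, and S. Shalev-Shwartz, "On Graduated Optimization for Stochastic Non-Convex Problems," *Proc. Int'l Conf. Machine Learning*, 2016.

[7] H. Iwakiri, Y. Wang, S. Ito, and A. Takeda, "Single Loop Gaussian Homotopy Method for Non-convex Optimization," arXiv:2203.05717, 2022.

[8] Z. Yi, C. Pan, G. Shi, and G. Qu, "Global Convergence of Sampling-Based Nonconvex Optimization through Diffusion-Style Smoothing," arXiv:2605.16520, 2026.

[9] S. Demko, W.F. Moss, and P.W. Smith, "Decay Rates for Inverses of Band Matrices," *Math. Computation*, vol. 43, pp. 491-499, 1984.

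[10] J.M. Combes and L. Thomas, "Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators," *Comm. Math. Physics*, vol. 34, pp. 251-270, 1973.

[11] P. Rebeschini and S. Tatikonda, "Scale-Free Network Optimization: Foundations and Algorithms," arXiv:1602.04227, 2016.

[12] S. Shin, M. Anitescu, and V.M. Zavala, "Exponential Decay of Sensitivity in Graph-Structured Nonlinear Programs," arXiv:2101.03067, 2021.

[13] Y. Chen, X. Cheng, J. Niles-Weed, and J. Weare, "Convergence of Unadjusted Langevin in High Dimensions: Delocalization of Bias," arXiv:2408.13115, 2024.

[14] D. Lacker and F. Zhou, "A Hierarchical Entropy Method for the Delocalization of Bias in High-Dimensional Langevin Monte Carlo," arXiv:2509.08619, 2025.

[15] H. Kesten and B.P. Stigum, "Additional Limit Theorems for Indecomposable Multidimensional Galton-Watson Processes," *Annals of Math. Statistics*, vol. 37, pp. 1463-1481, 1966.

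[16] F. Koehler, "Fast Convergence of Belief Propagation to Global Optima: Beyond Correlation Decay," arXiv:1905.09992, 2019.

[17] C. Pearcy, "An Elementary Proof of the Power Inequality for the Numerical Radius," *Michigan Math. J.*, vol. 13, pp. 289-291, 1966.
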